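# Stein Guidance without Smoothness: The Exponent 1/3 and the Pool Size Required by Rough Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein Guidance steers a diffusion by selecting among $K$ centered Gaussian candidates in proportion to their values. It evaluates no derivatives, but its analysis assumes two. We determine how much smoothness it needs. For a Brownian reference, $n$ steps, and an $\alpha$-Hölder log-value, the worst-case total variation distance from the gradient-guided diffusion has exact order $\min\{1,\,n^{-\alpha/2}+n^{(1-3\alpha)/2}/K\}$, in every dimension. Thus two queries per step suffice above Hölder exponent $1/3$, while below it the pool must grow polynomially with depth. At exponent $1/3$, one value function can make the sampler acquire every continuous drift of a prescribed maximal size along subsequences of grids. The threshold arises because the quadratic selection bias is a divergence, whereas the cubic bias acts as a ratchet.

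## 1 Introduction

Reward-guided generation adds the drift $\nabla\log H$ to a diffusion, where $H$ is a value function. Derivative-free methods replace this drift by selection among candidate states [1, 2]. They are attractive when $H$ is a black box and may be irregular. Exact Doob values are smoothed by the dynamics, but plug-in values inherit the roughness of the reward. For a Brownian reference, the predicted endpoint is the current state, so the plug-in value is the reward itself at every step.

We study the proposal of Zhu, Wang, Chen and Lu [1] with such a time-independent value $H=e^V$ on $\mathbb R^d$. Put $h=1/n$ and $X_0=x_\star$. At each step, draw independent $\xi_1,\dots,\xi_K\sim N(0,I_d)$ and set

$$
Z_i=\sqrt{\tfrac K{K-1}}\,(\xi_i-\bar\xi),\qquad Y_i=X_k+\sqrt h\,Z_i,\qquad
\Pr(X_{k+1}=Y_i\mid Y)=\frac{H(Y_i)}{\sum_jH(Y_j)}. \tag{1}
$$

Let $\nu^V_{n,K}$ be the law of $X_n$. We use $K=\infty$ for the exact local tilt, whose transition is proportional to $H(y)N(x,hI_d)(dy)$.

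The intended limit is the gradient-guided diffusion, with generator

$$
\tfrac12\Delta+\nabla V\cdot\nabla=\tfrac12H^{-2}\operatorname{div}(H^2\nabla).
$$

The right side defines a diffusion even when $V$ is nowhere differentiable. Let $\eta^V$ be its law at time one. Both the algorithm and its intended limit therefore exist without gradients, yet the link between them in [1] uses a bounded Hessian. We ask:

> *How rough can the value be before a fixed pool stops implementing gradient guidance?*

**The threshold is Hölder exponent $1/3$, for every dimension and every finite pool size.** Theorem 1 constructs the failure at the threshold. Theorem 2 gives matching upper and lower bounds, jointly in depth and pool size (Table 1).

Related approaches include skew-symmetric schemes for smooth drifts [4] and mollified Euler schemes for distributional drifts [5, 6]. The results in [5, 6] require drift regularity above $-1/2$, which for $\nabla V$ means $\alpha>1/2$. Rule (1) converges beyond that range with two point evaluations per step and no mollification.

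**Table 1.** Worst-case guidance error for $\alpha$-Hölder log-values.

| Regularity | Error with $K=2$ | Pool size for small accuracy $\epsilon$, as $n\to\infty$ |
|---|---|---|
| $1/2\le\alpha<1$ | $\asymp n^{-\alpha/2}$, as for the exact tilt | $2$ |
| $1/3<\alpha<1/2$ | $\asymp n^{-(3\alpha-1)/2}$ | $2$ |
| $\alpha=1/3$ | $\asymp1$ | $\asymp1/\epsilon$ |
| $0<\alpha<1/3$ | $\asymp1$ | $\asymp n^{(1-3\alpha)/2}/\epsilon$ |

## 2 The Obstruction: Rough Values Create Spurious Drift

Write $C^\alpha$ for the bounded $\alpha$-Hölder functions. "Smooth" will mean bounded with bounded derivatives of all orders. For a bounded field $b$, let $\eta^{V,b}$ be the time-one law of the diffusion with drift $\nabla V+b$. Appendix B defines it for Hölder $V$.

**Theorem 1 (Spurious drift at the threshold).** *Fix $d\ge1$, a finite $K\ge2$, a smooth $V_0$, and $\epsilon_0>0$.*

*(a) For every $B<\infty$ there is $V\in C^{1/3}$ with $\|V-V_0\|_\infty\le\epsilon_0$ and the following property. For every continuous field $b$ with $|b|\le B$, a subsequence of $(\nu^V_{n,K})_n$ converges weakly to $\eta^{V,b}$. The Hölder seminorm of $V$ is bounded independently of $\epsilon_0$.*

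*(b) There is $V\in\bigcap_{\alpha<1/3}C^\alpha$ with $\|V-V_0\|_\infty\le\epsilon_0$ such that $|X_n|\to\infty$ in probability along a subsequence. Along it, after any fixed number of the outer Metropolis–Hastings (MH) updates of [1], the endpoint's TV distance from the target proportional to $e^VN(x_\star,I_d)$ tends to one.*

The proof is in Appendix E. For $V_0=0$ and small $\epsilon_0$, part (a) gives subsequential limits near both $N(x_\star,I_d)$ and $N(x_\star+e_1,I_d)$, so the proposal does not converge. For general $V_0$, the choice $b=-2\nabla V_0$ gives a limit close to diffusion *down* the gradient of $V_0$.

## 3 Stein Guidance with Rough Values

This section explains the mechanism informally.

### 3.1 Warm up: Two Queries

For $K=2$, the mean displacement from $x$ is

$$
\sqrt h\;\mathbb E\Big[Z\tanh\frac{V(x+\sqrt hZ)-V(x-\sqrt hZ)}2\Big].
$$

Let $\delta\approx h^{\alpha/2}$ be the oscillation of $V$ across one step. A systematic bias of degree $j$ in this oscillation displaces the endpoint by about $\delta^j\sqrt n$. A quadratic bias would put the threshold at $\alpha=1/2$, and a cubic bias puts it at $\alpha=1/3$.

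Oddness of $\tanh$ does not exclude a quadratic bias. The law of the chain also oscillates by order $\delta$, and this oscillation can correlate with the displacement.

### 3.2 General Pools

The exact tilt is reversible, and the pool kernel differs from it by order $\delta/K$. We cancel the linear part of this difference by an explicit change of reference density. Reflection symmetry makes the quadratic part a divergence, so summation by parts gains another factor.

The cubic part survives. A fast oscillation with a slowly varying amplitude acts like value noise of varying strength. When that strength is out of phase with a slow oscillation of $V$, the chain moves by order $\sqrt h\,\delta^3/K$ per step in a fixed direction.

## 4 Guidance Error and Guidance Depth

Let $\mathcal V(\alpha,A)$ be the class of $V$ with $\|V\|_\infty\le A$ and Hölder seminorm $[V]_\alpha\le A$.

**Theorem 2 (Sharp guidance error).** *Fix $d\ge1$, $0<\alpha<1$ and $A>0$. There are $c,C,n_0>0$, depending only on these parameters, such that for all $n\ge n_0$ and $K\in\{2,3,\dots,\infty\}$,*

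$$
c\min\Big\{1,\;n^{-\alpha/2}+\frac{n^{(1-3\alpha)/2}}K\Big\}
\le\sup_{V\in\mathcal V(\alpha,A)}\|\nu^V_{n,K}-\eta^V\|_{\rm TV}
\le C\Big(n^{-\alpha/2}+\frac{n^{(1-3\alpha)/2}}K\Big). \tag{2}
$$

*More precisely, for $V\in\mathcal V(\alpha,A)$ and $\delta=\sup_{|x-y|\le\sqrt h}|V(x)-V(y)|$,*

$$
\|\nu^V_{n,K}-\eta^V\|_{\rm TV}\le C\Big(\delta+\frac{\delta^2n^{(1-\alpha)/2}}K\Big). \tag{3}
$$

Appendix D proves the upper bounds and Appendix E the lower bound. The first term in (2) is present even with exact local sampling. The second is the accumulated pool bias. By (3), a fixed pool still converges at the threshold if the modulus of continuity of $V$ is $o(r^{1/3})$.

**Pool size and guidance depth.** For $\alpha<1/3$, refining the grid increases the worst-case pool bias. A fixed small accuracy then requires order $n^{3(1-\alpha)/2}$ value queries per path, and this many suffice.

Convergence above the threshold persists under a reference drift.

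**Proposition 3 (Reference drift).** *Let $b(t,x)$ be bounded and Lipschitz, and use the candidates $Y_i=X_k+hb(kh,X_k)+\sqrt hZ_i$ in (1). If $V\in C^\alpha$ with $1/3<\alpha<1$, then the law of $X_n$ converges to $\eta^{V,b}$ in TV, uniformly in $K\ge2$.*

## 5 Conclusion

Centered selection implements gradient guidance for values with no gradient, provided their Hölder exponent exceeds $1/3$. At this exponent a cubic bias survives grid refinement. Below it, controlling that bias requires a pool of size $n^{(1-3\alpha)/2}$.

---

**Reading the appendices.** Appendix A credits earlier work. Appendix B collects facts about the limit diffusion. Appendix C proves the one-step estimate, and Appendix D sums it. Appendix E computes the cubic bias and constructs the counterexamples.

## A Related Work and Scope

The closest work is [1], which supplies rule (1) and proves an $O(h^2/(K-1))$ error in its one-step mean for $C^2$ values. The two-query rule is a finite-difference relative of the Barker proposal [3] and its unadjusted version [4]. The schemes of [5, 6] treat one-dimensional, time-dependent distributional drifts and bound strong errors. Metropolis algorithms in rough landscapes are studied in [7, 8].

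Reversible chains can approximate symmetric diffusions with very little regularity [9], so qualitative convergence for $K=\infty$ is expected. The contribution here is the sharp analysis of the irreversible finite-pool chain.

Cubic terms produce the same exponent in Onsager's problem for fluids [10, 11] and in stochastic calculus with finite cubic variation [12]. Our use of lacunary oscillations follows the spirit of [10]. Transport in asymmetric periodic media is the classical ratchet effect [13], and periodic correctors are a standard tool of homogenization [14].

Our values are time-independent, the noise is additive, and constants may depend on dimension. Apart from Theorem 1(b), the results concern the proposal before MH correction. They do not conflict with the guarantees of [1] for smooth values.

## B The Guided Diffusion: Kernel Bounds and Stability

Consider weights $\mu$ with $\Lambda^{-1}\le\mu\le\Lambda$ and $[\mu]_\alpha\le\Lambda$. The operator $(2\mu)^{-1}\operatorname{div}(\mu\nabla)$ generates a conservative semigroup

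$$
Q^\mu_tf(x)=\int q^\mu_t(x,y)f(y)\mu(y)\,dy
$$

with symmetric kernel. Write $g_t(x)=t^{-d/2}e^{-c|x|^2/t}$, where $c>0$ may change between occurrences. We use two classical results, with constants depending only on $d,\alpha,\Lambda$.

- **Gaussian bounds** [15, 16]. For $j=0,1$, $|\partial_t^jq^\mu_t(x,y)|\le Ct^{-j}g_t(x-y)$.
- **Interior Schauder estimate** [17, Theorem 8.32]. Suppose $\operatorname{div}(\mu\nabla u)=F$ weakly in a ball of radius $r\le1$. On the concentric half ball, $r\|\nabla u\|_\infty+r^{1+\alpha}[\nabla u]_\alpha$ is at most $C(\|u\|_\infty+r^2\|F\|_\infty)$, with the latter norms taken on the full ball.

Taking $r=\sqrt t$ gives, for $0<t\le1$ and $|f|\le1$,

$$
|\nabla_xq_t^\mu(x,y)|\le Ct^{-1/2}g_t(x-y),\qquad
\|\nabla Q_t^\mu f\|_\infty\le Ct^{-1/2},\qquad
[\nabla Q_t^\mu f]_\alpha\le Ct^{-(1+\alpha)/2}. \tag{4}
$$

**Lemma B.1 (Stability).** *Fix $x$ and $t\le1$. If two such weights satisfy $|\mu(z)-\tilde\mu(z)|\le\theta(1+|z-x|/\sqrt t)$ for all $z$, then $|q_t^\mu(x,y)-q_t^{\tilde\mu}(x,y)|\le C\theta g_t(x-y)$.*

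*Proof.* Write $q,\tilde q$ for the two kernels. Let $F(s)=\int q_s(x,z)\tilde q_{t-s}(z,y)\mu(z)\,dz$, and define $\tilde F$ with $\tilde\mu(z)\,dz$ instead. Then $F(0+)=\tilde q_t(x,y)$, $\tilde F(t-)=q_t(x,y)$, and $|F-\tilde F|(t/2)\le C\theta g_t(x-y)$. The weak heat equations give

$$
F'(s)=-\int(\mu-\tilde\mu)\Big(\tfrac12\nabla q_s\cdot\nabla\tilde q_{t-s}+q_s\,\partial_t\tilde q_{t-s}\Big)dz .
$$

For $s<t/2$ this is at most $C\theta\big((st)^{-1/2}+t^{-1}\big)g_t(x-y)$ in absolute value. Integrate over $(0,t/2)$. Treat $\tilde F'$ on $(t/2,t)$ in the same way, with the kernels exchanged. ∎

If $\|\mu-\tilde\mu\|_\infty\le\theta$, the lemma and interpolation with (4) give, for $|f|\le1$,

$$
\|(Q_t^\mu-Q_t^{\tilde\mu})f\|_\infty\le C\theta,\qquad
\|\nabla(Q_t^\mu-Q_t^{\tilde\mu})f\|_\infty\le C\theta^{\alpha/(1+\alpha)}t^{-1/2}. \tag{5}
$$

For $Q=Q^{H^2}$ and bounded $b$, define $(\eta_t)_{t\le1}$ as the TV-bounded solution of

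$$
\eta_t(f)=Q_tf(x_\star)+\int_0^t\eta_s\big(b(s,\cdot)\cdot\nabla Q_{t-s}f\big)\,ds, \tag{6}
$$

and set $\eta^{V,b}=\eta_1$. Picard iteration and (4) give existence and uniqueness. For smooth $V$, Itô's formula identifies $\eta_t$ with the law of the diffusion with drift $\nabla V+b$.

**Lemma B.2 (Continuity).** *If $V_j\to V$ uniformly with bounded $C^\alpha$ norms, and $b_j\to b$ boundedly and pointwise, then $\eta^{V_j,b_j}\to\eta^{V,b}$ in TV. In particular, $\eta^{V,b}$ is a probability law.*

*Proof.* Let $e(t)$ be the limit superior of the TV distances at time $t$. Subtract the equations (6), and use (4), (5) and the reverse Fatou lemma. This gives $e(t)\le C\int_0^te(s)(t-s)^{-1/2}ds$. Since $e$ is bounded, iteration gives $e=0$. The last assertion follows by mollifying $V$. ∎

## C Centered Pools: Moments, Corrector, and Cancellation

We use *step units*, multiplying space by $\sqrt n$ and time by $n$. The bounds (4) then hold for $t\le n$. With $\tau_zf=f(\cdot+z)$ and $D_z=\tau_z-I$, we have

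$$
|D_zV|\le\delta(1+|z|),\qquad \delta\le An^{-\alpha/2}.
$$

Let $\gamma$ denote the standard Gaussian law or its density, and let $P$ be convolution with $\gamma$. Put $G=PH$. The exact tilt is $Tu=P(Hu)/G$, and $M$ denotes the kernel of (1). All constants are independent of $n$ and $K$. For $K=\infty$, $M=T$ and all terms carrying $1/K$ are absent.

### C.1 Pool moments

Call a signed measure on $(\mathbb R^d)^\ell$ *admissible* if it is invariant under $\xi\mapsto-\xi$, does not depend on $V$, and has each absolute moment bounded uniformly in $K$. Products and linear images of admissible measures are admissible. Write $\widehat f=K^{-1}\sum_if(Z_i)$ and

$$
\langle f_1,\dots,f_\ell\rangle=K\,\mathbb E\prod_{j=1}^\ell(\widehat f_j-\gamma f_j).
$$

**Lemma C.1.** *For $\ell=2,3,4$ there is an admissible $\sigma_\ell$ with $\langle f_1,\dots,f_\ell\rangle=\int\prod_jf_j(z_j)\,\sigma_\ell(dz)$ for all $f_j$ of polynomial growth.*

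*Proof.* Put $f_j^\circ=f_j-\gamma f_j$. The bracket equals $K^{1-\ell}\sum_{i_1,\dots,i_\ell}\mathbb E\prod_jf_j^\circ(Z_{i_j})$. Tuples with a repeated index have bounded total weight.

Tuples of distinct indices have total weight at most $K$. Each contributes $\int\prod_jf_j^\circ\,d(\gamma_\rho-\gamma_0)$, where $\gamma_\rho$ is the law of $\ell$ standard Gaussian vectors with common correlation $\rho=-1/(K-1)$. For $K\le4$ the total weight is bounded. For $K\ge5$, the covariances along $[\rho,0]$ have eigenvalues at least $1/4$. Differentiating the density in the correlation shows that every absolute moment of $\gamma_\rho-\gamma_0$ is $O(1/K)$. Finally, expand each $f_j^\circ$. ∎

Fix $x$ and a function $u$ of at most linear growth. Set

$$
r(z)=\frac{H(x+z)}{G(x)}-1,\qquad F(z)=(1+r(z))\big(u(x+z)-Tu(x)\big).
$$

Both have Gaussian mean zero, and $(M-T)u(x)=\mathbb E[\widehat F/(1+\widehat r)]$. Since $1+\widehat r\ge e^{-2A}$, the geometric expansion and Hölder's inequality give

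$$
K(M-T)u(x)=-\langle r,F\rangle+\langle r,r,F\rangle+O\big(\langle r,r,r,r\rangle^{3/4}\langle F,F,F,F\rangle^{1/4}\big). \tag{7}
$$

### C.2 The corrected density

The image of $\sigma_2$ under $(y,z)\mapsto y-z$ has Fourier transform

$$
N(\xi)=1+(K-1)e^{-K|\xi|^2/(K-1)}-Ke^{-|\xi|^2}.
$$

Define $\kappa$ by its Fourier transform. With $s=|\xi|^2$, this transform is

$$
1-\frac{N(\xi)}{1-e^{-s/2}}=-e^{-s/2}+\frac{s}{1-e^{-s/2}}\int_0^1e^{-s-ts/(K-1)}\,dt .
$$

Thus $\kappa$ is radial, has integral one, and is Schwartz uniformly in $K$. Put

$$
\zeta=\kappa*V-V,\qquad \mu_0=HG,\qquad \mu=\mu_0e^{\zeta/K}.
$$

Then $|\zeta|+|\mu-H^2|\le C\delta$ and $[\log\mu]_\alpha\le C[V]_\alpha$. Appendix B therefore applies to $\mu$. In this appendix and the next, $Q=Q^\mu$.

Inside brackets, a spatial function $f$ stands for $z\mapsto f(x+z)$. Define

$$
\mathcal L(V,u)=\zeta\,(P-I)u-\langle V,u\rangle .
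$$

This has the form $\int V(x+y)u(x+z)\,\sigma(dy,dz)$. By the choice of $\kappa$,

$$
\text{the image of }\sigma\text{ under }(y,z)\mapsto y-z\text{ is zero.} \tag{8}
$$

**Lemma C.2 (Linear cancellation).** *There is an admissible $\sigma'$ such that, for $\omega\in L^1$ and bounded $V,u$,*

$$
\int\omega\,\mathcal L(V,u)\,dx=\iint(\tau_{\xi_1}-\tau_{\xi_2})\omega\;(\tau_{\xi_3}-\tau_{\xi_4})V\;(\tau_{\xi_5}-\tau_{\xi_6})u\;dx\,\sigma'(d\xi).
$$

*Proof.* Write $\equiv$ for equality, after integration against $\omega$, modulo expressions of the displayed form. If $f$ is a difference of two translates of $V$, and $g$ is one of $u$, then

$$
\tau_y(fg)\equiv fg, \tag{9}
$$

because the discrepancy is $\int(D_{-y}\omega)fg$.

Since $\kappa$ and $\gamma$ are even,

$$
\zeta(P-I)u=\tfrac14\iint(D_{-y}D_yV)(D_{-z}D_zu)\,\kappa(dy)\gamma(dz).
$$

Take $f=D_yV$ and $g=D_zu$. Expand $(D_{-y}f)(D_{-z}g)$ into four products, and translate them by $y+z$, $y$, $z$ and $0$. By (9),

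$$
(D_{-y}f)(D_{-z}g)\equiv(D_zf)(D_yg)=(D_yD_zV)(D_yD_zu).
$$

We may therefore replace $\sigma$ by a measure $\tilde\sigma$ that is symmetric in its two arguments and has zero marginals. Translations preserve (8). Symmetry and the zero marginals give

$$
\int\tau_yV\,\tau_zu\;d\tilde\sigma=-\tfrac12\int(\tau_y-\tau_z)V\,(\tau_y-\tau_z)u\;d\tilde\sigma
\equiv-\tfrac12\int D_{y-z}V\,D_{y-z}u\;d\tilde\sigma=0 .
$$

Every shift used is linear in the integration variables, so the resulting $\sigma'$ is admissible. ∎

### C.3 The quadratic term is a divergence

For $w\in L^1$, let $|w|_*=\sup_{|z|\le1}\|D_zw\|_1$. Then $\|D_zw\|_1\le(1+|z|)|w|_*$ for every $z$.

A bounded $u$ has *type* $(L,L')$ if some vector field $p$ satisfies

$$
|p|\le L,\quad |D_zu|\le L(1+|z|),\quad |D_zp|\le L'(1+|z|),\quad |D_zu-p\cdot z|\le L'(1+|z|)^2 .
$$

Taking $p=\nabla u$ gives type $(\|\nabla u\|_\infty,[\nabla u]_\alpha)$. Taking $p=0$ gives type $(2\|u\|_\infty,2\|u\|_\infty)$. Put

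$$
\mathcal E=\delta L|w|_*+(\delta^2L'+\delta^3L)\|w\|_1 .
$$

A *quadratic form* is a function $\mathcal F=\int D_yV\,D_{y'}V\,D_zu\;\sigma(dy,dy',dz)$ with $\sigma$ admissible.

**Lemma C.3 (Quadratic cancellation).** *For $u$ of type $(L,L')$, every quadratic form satisfies $|\int w\mu_0\mathcal F|\le C\mathcal E$.*

*Proof.* Replacing $D_zu$ by $p\cdot z$ costs at most $C\delta^2L'\|w\|_1$. It remains to bound $\int w\mu_0\,p\cdot J$, where $J=\int z\,D_yV\,D_{y'}V\,d\sigma$.

Let $E_s=(\tau_{s/2}V-\tau_{-s/2}V)^2$, so that $E_{-s}=E_s$. Polarization gives

$$
2D_yV\,D_{y'}V=\tau_{y/2}E_y+\tau_{y'/2}E_{y'}-\tau_{(y+y')/2}E_{y-y'} .
$$

Average over the reflection $(y,y',z)\mapsto-(y,y',z)$. The factor $z$ changes sign, so each $\tau_aE_s$ is replaced by $\frac12(\tau_a-\tau_{-a})E_s$. Move these differences onto $w\mu_0p$. The integral is then at most

$$
C\delta^2|w\mu_0p|_*\le C\delta^2\big(L|w|_*+(\delta L+L')\|w\|_1\big)\le C\mathcal E .\qquad∎
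$$

### C.4 The one-step estimate

**Proposition C.4.** *For $w\in L^1$ and $u$ of type $(L,L')$,*

$$
\Big|\int w\mu\,(M-Q_1)u\Big|\le C\delta L|w|_*+\frac CK(\delta^2L'+\delta^3L)\|w\|_1,
\qquad \|(M-Q_1)u\|_\infty\le C\delta L. \tag{10}
$$

*Proof.* We have the exact decomposition

$$
\mu(M-I)u=\mu_0(T-I)u+K^{-1}\mu_0Ru,\qquad
Ru=K(e^{\zeta/K}-1)(T-I)u+e^{\zeta/K}K(M-T)u. \tag{11}
$$

Insert (7), and expand $e^{D_zV}$ and $e^{\zeta/K}$ to second order. Since $V$ is bounded, the remainders are controlled by powers of $\delta(1+|z|)$. By Lemma C.1, all resulting integrals are against admissible measures. Hence

$$
Ru=\mathcal L(V,u)+\mathcal F+O(\delta^3L) \tag{12}
$$

for a quadratic form $\mathcal F$.

Apply Lemma C.2 with $\omega=w\mu_0$, translating each inner integral so that its first factor is $D_s\omega$. Since $\log G=PV+O(\delta^2)$,

$$
D_s\omega=(\tau_s\mu_0)D_sw+w\mu_0\big[D_s(V+PV)+O(\delta^2(1+|s|)^2)\big].
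$$

The first term contributes $O(\delta L|w|_*)$, and the remainder contributes $O(\delta^3L\|w\|_1)$. The term $D_s(V+PV)$ produces another quadratic form integrated against $w\mu_0$. Lemma C.3 now gives $|\int w\mu_0Ru|\le C\mathcal E$.

It remains to compare two symmetric kernels. Put

$$
j(x,y)=H(x)\gamma(y-x)H(y)-\mu(x)q^\mu_1(x,y)\mu(y).
$$

Lemma B.1, applied with the constant weight $\tilde\mu\equiv\mu(x)$, gives

$$
|q_1^\mu(x,y)\mu(y)-\gamma(y-x)|+|j(x,y)|\le C\delta e^{-c|x-y|^2}. \tag{13}
$$

By symmetry of $j$,

$$
\int w\big[\mu_0(T-I)u-\mu(Q_1-I)u\big]=-\tfrac12\iint j(x,x+z)\,D_zw(x)\,D_zu(x)\,dx\,dz,
$$

which is $O(\delta L|w|_*)$. This proves the first bound. For the second, each of $(M-T)u$, $(T-P)u$ and $(P-Q_1)u$ is $O(\delta L)$. These estimates follow from (7), the definition of $T$, and (13), respectively. ∎

## D Upper Bounds on the Guidance Error

We use Proposition C.4 twice: first to regularize the law of the chain, and then to bound its error.

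*Proof of (3) and the upper bound in (2).* Let $\nu_k$ be the law after $k$ steps. For $k\ge1$, write $\nu_k=w_k\mu\,dx$ and $\theta_k=|w_k|_*$. Set $\theta_0=1$, and note that $\|w_k\|_1\le C$. For bounded $f$,

$$
\nu_k(f)-Q_kf(x_\star)=\sum_{i<k}\nu_i\big((M-Q_1)Q_{k-1-i}f\big). \tag{14}
$$

We bound the term $i=0$ by the second inequality in (10), and the other terms by the first.

*Regularity.* Take $f=(D_{-z}f_0)/\mu$ with $|z|\le1$ and $|f_0|\le1$. The supremum of $\nu_k(f)$ over these functions is $\theta_k$. By (4) and symmetry of the kernel,

$$
|Q_tf(x)|\le\int|q_t^\mu(x,y+z)-q_t^\mu(x,y)|\,dy\le Ct^{-1/2}.
$$

Writing $Q_j=Q_{j/2}Q_{j/2}$ and using (4) again, $Q_jf$ has type $\big(C(j+1)^{-1},C(j+1)^{-1-\alpha/2}\big)$. This also holds for $j=0$, because $f$ is bounded. Thus (14) gives

$$
\theta_k\le\frac C{\sqrt{k+1}}+C\delta\sum_{i<k}\frac{\theta_i}{k-i}+\frac{C\delta^2}K(1+\delta\log2n).
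$$

Let $\Theta$ be the maximum over $k\le n$ of $\theta_k/\big((k+1)^{-1/2}+\delta^2/K\big)$. We have

$$
\sum_{i<k}(i+1)^{-1/2}(k-i)^{-1}\le C(k+1)^{-1/2}\log2n,
$$

so $\Theta\le C+C\Theta\,\delta\log2n$. Since $\delta\le An^{-\alpha/2}$, the last term can be absorbed for $n\ge n_0$. Therefore

$$
\theta_k\le C\big((k+1)^{-1/2}+\delta^2/K\big). \tag{15}
$$

*Error.* Now let $|f|\le1$. Then $Q_jf$ has type $\big(C(j+1)^{-1/2},C(j+1)^{-(1+\alpha)/2}\big)$. Equations (10), (14) and (15) give

$$
|\nu_n(f)-Q_nf(x_\star)|\le C\Big(\delta+\frac{\delta^3\sqrt n+\delta^2n^{(1-\alpha)/2}}K\Big).
$$

By (5), replacing $\mu$ by $H^2$ costs $C\delta$. The inequality $\delta\le An^{-\alpha/2}$ now yields (3) and the upper bound in (2). ∎

*Proof of Proposition 3.* Put $\varepsilon=n^{-1/2}$ and use $\delta=A\varepsilon^\alpha$ as the bound on increments. In step units, step $i$ applies $\Phi_i(x)=x+\varepsilon b(ih,\varepsilon x)$ and then $M$. Let $\nu_i'$ be the image of $\nu_i$ under $\Phi_i$, and write $\nu_i'=w_i'\mu\,dx$ for $i\ge1$.

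The map $\Phi_i-\mathrm{id}$ is $O(\varepsilon)$ with Lipschitz constant $O(\varepsilon^2)$. Hence $w_i'=(1+O(\delta^2))\,w_i\circ\Phi_i^{-1}$. Also $\|w-Pw\|_1+\|\nabla Pw\|_1\le C|w|_*$, so splitting $w=Pw+(w-Pw)$ gives $\|w\circ\Phi_i^{-1}-w\|_1\le C|w|_*$. It follows that $|w_i'|_*\le C(\theta_i+\delta^2)$.

Identity (14) now holds with $\nu_i'$ on the right and the additional summands

$$
\nu_i\big((Q_{k-i}f)\circ\Phi_i-Q_{k-i}f\big).
$$

These add $C\varepsilon\log2n$ to the regularity recursion. Thus $\theta_k\le C((k+1)^{-1/2}+\delta^2+\varepsilon\log2n)$.

For $|f|\le1$, expand the additional summands to first order. By (4), their total remainder is $O(\varepsilon^{1+\alpha}n^{(1-\alpha)/2})=O(\delta^2)$. In the original units, uniformly in $k\le n$ and $K$,

$$
\nu_k(f)=Q_{kh}f(x_\star)+h\sum_{i<k}\nu_i\big(b(ih,\cdot)\cdot\nabla Q_{(k-i)h}f\big)+O(\delta\log2n+\delta^3\sqrt n).
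$$

The error vanishes because $\alpha>1/3$. By (5), we may replace $Q^\mu$ by $Q^{H^2}$. The time-derivative bound and interpolation show that $Q_t$ and $\nabla Q_t$ are continuous in operator norm for $t>0$. Consequently $\nu_{\lfloor nt\rfloor}$ satisfies (6) up to a bounded TV error that vanishes for each $t>0$. The argument of Lemma B.2, applied along any sequence of pool sizes, completes the proof. ∎

## E A Periodic Ratchet and the Lower Bounds

In step units, let $H$ be $2\pi$-periodic and close to one. Then $cP\le M\le CP$, so the chain on the torus is uniformly ergodic, uniformly in $K$. Let $\pi$ be its invariant law and $v$ its stationary mean displacement. The Poisson equation has a periodic solution $\psi=O(\|H-1\|_\infty)$ for which

$$
X_k+\psi(X_k)-kv\quad\text{is a martingale.} \tag{16}
$$

The eigenvalue one is simple and isolated. Hence $v$ and the mean-zero solution $\psi$ depend analytically on $H$ in the uniform norm.

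### E.1 The cubic velocity

**Lemma E.1.** *Let $d=1$. For a sufficiently large fixed integer $q$, put*

$$
U(x)=\cos x+\cos qx+\sin((q+1)x),\qquad H=1+\beta U.
$$

*Uniformly in finite $K\ge2$, as $\beta\to0$,*

$$
Kv=c_K\beta^3+O(\beta^4),\qquad \tfrac1{20}\le c_K\le\tfrac15 .
$$

*Proof.* Write $\operatorname{av}$ for the average over a period in $x$.

*Expansion.* The kernel $T$ is reversible on the line, so its stationary displacement on the circle is zero. Hence $T\chi=\chi$ for some $\chi=x+\beta\chi_1+\beta^2\chi_2+O(\beta^3)$ with $\chi-x$ periodic. Matching powers gives

$$
(I-P)\chi_1=PU',\qquad (I-P)\chi_2=P(U\chi_1)-\chi_1PU .
$$

Since $\chi-x$ is periodic, $v=\pi((M-T)\chi)$.

Average (11) for periodic $u$, and use (8) and (12). This shows that $\mu$ is invariant up to $O(\beta^2)$ in TV. By uniform ergodicity, $\pi$ has density $1+\beta\pi_1+O_{L^1}(\beta^2)$, where

$$
\pi_1=U+PU+(\kappa*U-U)/K .
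$$

In (7) with $u=\chi$, we have $r=\beta(U(x+z)-PU(x))/G(x)$ and

$$
G(x)F(z)=z+\beta F_1+\beta^2F_2+O(\beta^3),
$$

$$
F_1=zU(x+z)+D_z\chi_1(x),\qquad F_2=D_z\chi_2(x)+U(x+z)D_z\chi_1(x).
$$

The term $z$ drops out of every bracket because $\sum_iZ_i=0$. Thus

$$
Kv=-\beta^2\operatorname{av}\langle U,F_1\rangle+c_K\beta^3+O(\beta^4),
$$

where

$$
c_K=\operatorname{av}\big[(2PU-\pi_1)\langle U,F_1\rangle-\langle U,F_2\rangle+\langle U,U,F_1\rangle\big]. \tag{17}
$$

If $f$ and $g$ contain only the frequencies $\pm j$, Gaussian integration by parts gives

$$
\operatorname{av}\langle f,g\rangle=N(j)\operatorname{av}(fg),\qquad
\operatorname{av}\langle zf,g\rangle=K\big(e^{-Kj^2/(K-1)}-e^{-j^2}\big)\operatorname{av}(f'g). \tag{18}
$$

Different frequencies are orthogonal. Each frequency component of $\chi_1$ is a multiple of the derivative of the corresponding component of $U$. Hence $\operatorname{av}\langle U,F_1\rangle=0$.

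*The limit $q\to\infty$.* Write $U=U_0+W$ with $U_0=\cos x$. A superscript $0$ denotes a quantity computed from $U_0$ alone. Put $\lambda=e^{-1/2}$, $\lambda_K=e^{-K/(K-1)}$ and $N_1=N(1)/(K(1-\lambda))$. Then

$$
\chi_1^0=-\frac{\lambda\sin x}{1-\lambda},\qquad \pi_1^0=(1+\lambda-N_1)\cos x .
$$

Uniformly in $x$ and $K$,

$$
PU=PU_0+o(1),\qquad \chi_j=\chi_j^0+o(1),\qquad \pi_1=\pi_1^0+(1-1/K)W+o(1).
$$

By Lemma C.1, we may substitute these into (17). For large $q$, terms with zero, one or three factors $W$ have no zero frequency in $x$, so they average to zero.

In a term with two factors $W$, only frequency pairs $q+O(1)$ and $-q+O(1)$ contribute. The proof of Lemma C.1 expresses each bracket as a bounded mixture of Gaussian integrals and their derivatives in the correlation. Distinct variables in these integrals have nonpositive correlation. If the two factors involve distinct variables, or one is evaluated at $x$, the term is therefore $O(q^Ce^{-cq^2})$.

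Only terms with both factors at the same candidate remain. There $W^2$ can be replaced by its low-frequency part $S=1+\sin x$. Thus $\langle W,gW\rangle$ becomes $\gamma(gS)$, and $\langle f,W,gW\rangle$ becomes $K^{-1}\langle f,gS\rangle$. By (18), the four surviving terms of (17) are

$$
\begin{aligned}
\operatorname{av}\big[(2PU_0-\pi_1^0)PS'\big]&=\tfrac\lambda2(\lambda-1+N_1),\\
-\operatorname{av}\big[S\,(I-P)\chi_1^0\big]&=\tfrac\lambda2,\\
K^{-1}\operatorname{av}\langle F_1^0,S\rangle&=-\tfrac12(\lambda_K-\lambda^2)-\tfrac\lambda2N_1,\\
2K^{-1}\operatorname{av}\langle zS,U_0\rangle&=\lambda_K-\lambda^2 .
\end{aligned}
$$

Their sum is $\lambda_K/2\in[e^{-2}/2,e^{-1}/2]\subset(1/20,1/5)$. The convergence is uniform in $K$, so one large $q$ works for every $K$. ∎

### E.2 Proof of the lower bound in Theorem 2

Let $\mathsf E$ be the supremum in (2). We use values that depend only on the first coordinate, which reduces both processes to $d=1$. In step units, a fixed smooth periodic profile of amplitude $\beta\le c_0n^{-\alpha/2}$ gives a member of $\mathcal V(\alpha,A)$ when $c_0$ is small.

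*Discretization term.* Take $f=\cos2x$, $V=\beta f$ and $\beta=c_0n^{-\alpha/2}$. For every $K$, with $\widehat f=Pf$ when $K=\infty$,

$$
Mf=Pf+\beta\,\mathbb E\big[\widehat{f^2}-(\widehat f)^2\big]+O(\beta^2)\le e^{-2}f+\tfrac\beta2(1+e^{-8})+C\beta^2 .
$$

Iteration gives $\mathbb Ef(X_n)\le0.6\beta$ for large $n$. The diffusion on the circle mixes at a rate uniform in small $\beta$, and its invariant density is proportional to $e^{2\beta f}$. Its mean of $f$ at time $n$ is therefore $\beta+O(\beta^2+e^{-cn})$. Hence

$$
\mathsf E\ge cn^{-\alpha/2}. \tag{19}
$$

*Pool term.* For finite $K$, use Lemma E.1 with $\beta=\min\{c_0n^{-\alpha/2},(K/\sqrt n)^{1/3}\}$. For large $n$,

$$
c\min\{1,n^{(1-3\alpha)/2}/K\}\le\sqrt n\,v\le\tfrac14 .
$$

The increments of (16) have conditional variance $1+O(\beta)$ and bounded third moments. At frequency $n^{-1/2}$, their conditional characteristic functions equal $1-\frac1{2n}+O(\beta/n+n^{-3/2})$. Iterating gives

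$$
\mathbb E\sin\frac{X_n-X_0}{\sqrt n}=e^{-1/2}\sin(\sqrt n\,v)+O(n^{-\alpha/2}).
$$

The diffusion has a scale function $x+O(\beta)$ with derivative $H^{-2}/\operatorname{av}(H^{-2})=1+O(\beta)$. By Itô's formula, its corresponding expectation is $O(\beta)$. Thus $\mathsf E\ge c\sqrt n\,v-Cn^{-\alpha/2}$. Combining this with (19) proves the lower bound. ∎

### E.3 Proof of Theorem 1

Fix $K$ and return to the original units, with $\varepsilon=n^{-1/2}$. One oscillatory layer produces a prescribed drift on one grid.

**Lemma E.2.** *Let $V_0$ and $a:\mathbb R^d\to\mathbb R^d$ be smooth, and put*

$$
W_n(x)=\sum_{l=1}^d\log\big(1+\varepsilon^{1/3}a_l(x)U(x_l/\varepsilon)\big),\qquad b_l=c_Ka_l^3/K.
$$

*Then $\nu_{n,K}^{V_0+W_n}$ converges weakly to $\eta^{V_0,b}$.*

*Proof.* For small $\beta\in\mathbb R^d$, let $v(\beta)$ and $\psi_\beta$ be the quantities in (16) for $H_\beta(y)=\prod_l(1+\beta_lU(y_l))$.

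Consider a Taylor monomial of $v$ that has degree one in some $\beta_l$. Its coefficient is linear in the $l$th profile and is unchanged when that profile is translated. It vanishes because $U$ has mean zero. Up to degree three, this leaves only pure powers. When only $\beta_l$ is nonzero, the other components of $v$ vanish. Lemma E.1 therefore gives

$$
v_l(\beta)=c_K\beta_l^3/K+O(|\beta|^4).
$$

Put $\beta(x)=\varepsilon^{1/3}a(x)$ and $\Xi_k=X_k+\varepsilon\psi_{\beta(X_k)}(X_k/\varepsilon)$. Then $\Xi_k-X_k=O(\varepsilon^{4/3})$. Condition on $X_k=x$. The log-value of the candidate with noise $z$ is

$$
V_0(x)+\log H_{\beta(x)}(x/\varepsilon+z)+\varepsilon\nabla V_0(x)\cdot z+O\big(\varepsilon^{4/3}(1+|z|)^2\big).
$$

Selecting it changes $\Xi_k$ by $\varepsilon\big[z+D_z\psi_{\beta(x)}(x/\varepsilon)+O(\varepsilon^{4/3}|z|)\big]$.

The selection probabilities for the frozen value $H_{\beta(x)}$ are $1/K+O(\varepsilon^{1/3})$. By (16), they give mean increment $\varepsilon^2b(x)+O(\varepsilon^{7/3})$. Since $\sum_iZ_i=0$, the true probabilities differ from them by

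$$
K^{-1}\varepsilon\nabla V_0(x)\cdot Z_i+O\big(\varepsilon^{4/3}(1+\max_j|Z_j|)^2\big).
$$

Consequently the increments of $\Xi$ have conditional mean $h(\nabla V_0+b)(\Xi_k)+O(h\varepsilon^{1/3})$. Their second moment is $hI_d+O(h\varepsilon^{1/3})$, and their third absolute moment is $O(h^{3/2})$.

For a smooth test function, Taylor-expand the solution of the limiting backward equation along $\Xi$ and sum over the $n$ steps. The weak error is $O(\varepsilon^{1/3})$. ∎

*Proof of Theorem 1(a).* Choose uniformly bounded smooth fields $a^{(j)}$ such that every continuous $b$ with $|b|\le B$ is a pointwise subsequential limit of the associated fields $b^{(j)}$. This is possible because the cube root is continuous and $C(\mathbb R^d;\mathbb R^d)$ is separable under locally uniform convergence.

Define $V_j=V_{j-1}+W_{n_j}$, using $a^{(j)}$ in Lemma E.2. Start with $n_0=1$ and put $\varepsilon_j=n_j^{-1/2}$. Choose $n_j$ so large that:

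1. The bounded-Lipschitz distance between $\nu^{V_j}_{n_j,K}$ and $\eta^{V_{j-1},b^{(j)}}$ is at most $1/j$.
2. $\varepsilon_j\le\varepsilon_{j-1}/2$ and $\varepsilon_j\|\nabla a^{(j)}\|_\infty\le1$.
3. $\|W_{n_j}\|_\infty\le\min\{1,\epsilon_0\}\,2^{-j}/n_{j-1}$.

Then $V_j$ converges uniformly to some $V$ with $\|V-V_0\|_\infty\le\epsilon_0$. Moreover,

$$
\sum_j|W_{n_j}(x)-W_{n_j}(y)|\le C\sum_j\min\{\varepsilon_j^{1/3},\,\varepsilon_j^{-2/3}|x-y|\}\le C|x-y|^{1/3}. \tag{20}
$$

Thus $V$ and all the $V_j$ lie in a bounded subset of $C^{1/3}$.

Since $\|V-V_j\|_\infty\le2^{-j}/n_j$, coupling the selections step by step gives $\|\nu^V_{n_j,K}-\nu^{V_j}_{n_j,K}\|_{\rm TV}\le C2^{-j}$. Along a subsequence with $b^{(j)}\to b$, Lemma B.2 gives $\eta^{V_{j-1},b^{(j)}}\to\eta^{V,b}$. Condition 1 finishes the proof. ∎

*Proof of Theorem 1(b).* Repeat the construction with constant fields $a^{(j)}=A_je_1$. Choose $A_j$ so that $b_1^{(j)}\ge j+\|\nabla V_{j-1}\|_\infty$, and require also $A_j\le\log(1/\varepsilon_j)$. The summands in (20) gain a logarithmic factor, so $V\in C^\alpha$ for every $\alpha<1/3$.

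Under $\eta^{V_{j-1},b^{(j)}}$, the first coordinate of the displacement stochastically dominates $N(j,1)$. Hence $\nu^V_{n_j,K}$ gives vanishing mass to every ball.

After $m$ outer MH updates, the output is one of $m+1$ proposals. Its probability of ending in a ball is at most $m+1$ times that of one proposal. The target endpoint law does not depend on $n$, so the TV distance tends to one. ∎
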